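\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\large\bf Optimal linear convergence of Nesterov's accelerated gradient method for semialgebraic $C^{1,1}$ functions under the Polyak--\L ojasiewicz inequality
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Feng and Yuan proved that Nesterov's method has the same local rate on $C^2$ Polyak--\L ojasiewicz (PL) functions as on quadratics. We extend their theorem to functions without a Hessian. We ask only for a Lipschitz gradient and second-order directional derivatives at the limit point; for semialgebraic functions the second requirement is automatic. The objective may be nonconvex and its minimizers may form a singular set. For PL constant $\mu$ and curvature in $[-\tau,L]$, we give explicit parameters with an explicit rate $\rho_\tau$, which satisfies
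\[
1-\rho_\tau=(1+O(p))\left(\sqrt{\frac{4\mu}{3L}+\frac{p^2}{9}}-\frac p3\right),\qquad p=\frac{\mu+\tau}{L+\tau}.
\]
When $p$ is below an absolute constant, $\rho_\tau$ is exactly the best worst-case rate over all constant stepsizes and momenta. Thus, for large $L/\mu$, acceleration survives with its sharp leading constant if $\tau=o(\sqrt{\mu L})$, although the $C^2$ rate itself fails even for convex functions. If a semialgebraic function satisfies the hypotheses globally, one estimate covers all initial points.

\medskip
\noindent{\bf Keywords:} Nesterov's accelerated gradient method, Polyak--\L ojasiewicz inequality, semialgebraic function, worst-case linear rate

\medskip
\noindent{\bf MSC codes.} 65K05, 90C26, 90C30

\section{Introduction}

We study the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ has a Lipschitz continuous gradient. Starting from $x^0,x^1\in\R^d$, Nesterov's accelerated gradient method (NAG) \cite{Nes} with stepsize $\alpha>0$ and momentum $\beta\in[0,1)$ computes
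\begin{equation}\label{NAG}
v_n=x^n-x^{n-1},\qquad y^n=x^n+\beta v_n,\qquad x^{n+1}=y^n-\alpha\nabla f(y^n),\qquad n\ge1 .
\end{equation}
For quadratics with spectrum in $[\mu,L]$, the best parameters and the resulting rate are \cite{LRP}
\begin{equation}\label{opt}
\alpha_\opt=\frac4{3L+\mu},\qquad
\beta_\opt=\frac{\sqrt{3L+\mu}-2\sqrt\mu}{\sqrt{3L+\mu}+2\sqrt\mu},\qquad
\rho_\opt=1-\frac{2\sqrt\mu}{\sqrt{3L+\mu}} .
\end{equation}

Problems with non-isolated minimizers are commonly studied under the Polyak--\L ojasiewicz (PL) inequality \cite{Pol}. For a $C^2$ function this inequality makes the minimizers a manifold, with a Hessian that is nondegenerate in the normal directions \cite{RB}. Kassing and Weissmann \cite{KW} used this structure to recover the quadratic rate of the Heavy Ball method for $C^4$ functions. Feng and Yuan \cite{FY} then proved that NAG attains $\rho_\opt+\varepsilon$ locally for $C^2$ functions. Many objectives, however, are not $C^2$ at their minimizers. Squared hinge losses and quadratic penalties for inequality constraints are examples, and their minimizer sets have boundaries and corners.

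What is the rate of NAG when there is no Hessian? A Lipschitz gradient and the PL inequality do not by themselves allow acceleration \cite{YFL}. Even under strong convexity, Pokutta and Stellato \cite{PS} showed that the worst-case rate of the standard tuning is $1-(\frac23+o(1))\sqrt{\mu/L}$, against $1-\sqrt{\mu/L}$ on quadratics. Accelerated bounds with smaller constants than in \eqref{opt} are known under additional conditions: convexity with quadratic growth \cite{ADLR}, quasi-strong convexity with conditions on the projection onto the minimizers \cite{NNG,GW}, strong quasar-convexity with negative curvature at most of order $\sqrt{\mu L}$ \cite{HADR}, or an aiming condition \cite{Her}. For curvature in $[-\tau,L]$, Wen, Chen and Pong \cite{WCP} proved linear convergence under an error bound when $\alpha=1/L$ and $\beta<\sqrt{L/(L+\tau)}$, without a sharp rate.

\medskip
\textbf{Our contribution.} We bound the rate of NAG on PL functions with curvature in $[-\tau,L]$ that have second-order directional derivatives at the limit point (Theorem~\ref{T2}). No convexity, aiming condition or regularity of the minimizer set is assumed. The theorem contains the main result of \cite{FY} and applies to every semialgebraic PL function with Lipschitz gradient. We then find parameters with an explicit rate $\rho_\tau$ and prove that, when $(\mu+\tau)/(L+\tau)$ is small, no constant parameters do better on the semialgebraic class (Theorem~\ref{T3}). For $\tau=0$ and large $L/\mu$,
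\[
\rho_0=\rho_\opt+(1+o(1))\frac{\mu}{3L}.
\]

As in \cite{FY}, we prove a coarse rate first and refine it afterwards. The refinement cannot use linearization, because the second-order model at the limit point is only positively homogeneous. We divide the iterates by $r^n$ and obtain NAG for another homogeneous function. The PL inequality then supplies a strictly decreasing energy of indefinite sign, which excludes $r$ as a rate. Several ingredients come from earlier work: the two-point interpolation inequality \cite{THG,RGP}, frequency-domain analysis with exponential weights \cite{LRP,Gan}, the use of Euler-type relations to sharpen inertial rates \cite{ADR}, and rotating worst-case trajectories \cite{GTD,PS}.

\medskip
Section~\ref{S2} fixes the setting and states the theorems, and Section~\ref{S3} proves them. Section~\ref{S4} checks the hypotheses on two families of test functions, and Section~\ref{S5} concludes.

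\section{Preliminaries and main results}\label{S2}

\subsection{Problem settings, notations, and properties}

Let $\B_R(x)$ denote the open ball, with $\B_\infty(x)=\R^d$. A $C^1$ function $f$ has \emph{curvature in $[-\tau,L]$} on an open convex set if, for all $x,y$ in that set,
\[
-\frac\tau2\|y-x\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2 .
\]
Its gradient is then Lipschitz there with constant $\max\{\tau,L\}$. Throughout, $0<\mu<L$ and $\tau\ge0$.

\begin{definition}
Let $0<R\le\infty$. We say that $f$ satisfies \emph{condition} (A) on $\B_R(x_*)$ if it has curvature in $[-\tau,L]$ on this ball and, with $f_*=f(x_*)$,
\[
0\le 2\mu\,(f(x)-f_*)\le\|\nabla f(x)\|^2,\qquad x\in\B_R(x_*).
\]
We write $\mathcal S=\{x\in\B_R(x_*):f(x)=f_*\}$.
\end{definition}

\begin{definition}
We say that $f$ has a \emph{tangent function} $q$ at $x\in\mathcal S$ if the limit
\[
q(u)=\lim_{t\downarrow0}\frac{f(x+tu)-f_*}{t^2}
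\]
exists for every $u\in\R^d$.
\end{definition}

A tangent function is \emph{homogeneous}, by which we mean $q(tu)=t^2q(u)$ for $t>0$. It is a quadratic form if $f$ is twice differentiable at $x$.

A function is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. We use only the uniform monotonicity theorem \cite[Chapter~3]{vdD}: if $g(w,t)$ is semialgebraic and $t$ ranges over an interval, there is $M$ such that, for every $w$, the interval splits into at most $M$ pieces on which $g(w,\cdot)$ is monotone. Under (A) the quotient defining $q(u)$ is bounded, so a semialgebraic $f$ has a tangent function at every point of $\mathcal S$. This is a familiar property of tame maps \cite{BDL}, and our upper bounds hold equally in any o-minimal structure on the real field.

We set
\[
p=\frac{\mu+\tau}{L+\tau}\in\Big[\frac\mu L,1\Big),\qquad
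\Gamma(\beta)=\frac{2(1+\beta)}{1+2\beta},\qquad
H(a,b)=\frac{ab}{a+b}.
\]
On the quadratic $\frac\lambda2x^2$, NAG has the characteristic polynomial
\[
\chi_\lambda(z)=z^2-(1-\alpha\lambda)\big((1+\beta)z-\beta\big).
\]
The rate on quadratics, allowing a kernel, is
\[
\rho_{\alpha,\beta}=\max\big(\{\beta\}\cup\{|z|:\chi_\lambda(z)=0\text{ for some }\lambda\in[\mu,L]\}\big).
\]
By the Schur--Cohn criterion, for $0\le\beta\le1$,
\begin{equation}\label{Schur}
-\frac1{1+2\beta}<t<1\quad\Longrightarrow\quad\text{the roots of }z^2-t\big((1+\beta)z-\beta\big)\text{ satisfy }|z|<1 .
\end{equation}
At the endpoints they satisfy $|z|\le1$.

An \emph{orbit} is a sequence generated by \eqref{NAG}. The letters $c,C$ denote positive constants that may change from line to line, and $A\approx A'$ means $cA'\le A\le CA'$.

\subsection{Main results}

The first theorem is the coarse estimate. It is preparatory, and of the same type as \cite[Theorem~2.1]{FY} and \cite[Theorem~3.7]{WCP}.

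\begin{thm}\label{T1}
Let $f$ satisfy {\rm(A)} on $\B_R(x_*)$, and let
\begin{equation}\label{region}
0\le\beta<1,\qquad 0<\alpha L<\Gamma(\beta),\qquad \alpha H(\tau,L)<2(1-\beta).
\end{equation}
There are $c_0,\theta\in(0,1)$ and $C\ge1$, depending only on $\alpha,\beta,\mu,\tau,L$, with the following property. Every orbit with $x^0,x^1\in\B_{c_0R}(x_*)$ stays in $\B_{R/2}(x_*)$ and converges to some $x_\infty\in\mathcal S\cap\B_{R/2}(x_*)$. The errors $e_n=\|x^n-x_\infty\|+\|x^{n-1}-x_\infty\|$ satisfy
\begin{equation}\label{coarse}
e_{n+k}\le C\theta^ke_n,\qquad n\ge1,\ k\ge0 .
\end{equation}
\end{thm}

We call these orbits \emph{admissible}. If $R=\infty$, every orbit is admissible. To state the refined rate, suppose $\alpha(L+\mu)<2$ and put
\begin{equation}\label{sharp}
h=p\max\Big\{\alpha L,\frac{\alpha(L-\mu)}{1-\alpha\mu}\Big\}\in(0,2),\qquad
\bar\rho_{\alpha,\beta}=\max\Big\{\rho_{\alpha,\beta},\ \frac{\beta}{1+\beta}\cdot\frac{4-h}{2-h}\Big\}.
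\end{equation}

\begin{thm}\label{T2}
In the setting of Theorem~\ref{T1}, consider an admissible orbit, and suppose that $f$ has a tangent function $q$ at its limit $x_\infty$. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{main}
\|x^n-x_\infty\|\le C_\varepsilon\big(\|x^1-x_\infty\|+\|x^0-x_\infty\|\big)(\rho+\varepsilon)^n,\qquad n\ge1,
\end{equation}
in each of the following cases.
\begin{itemize}
\item[\rm(a)] $q$ is a quadratic form and $\rho=\rho_{\alpha,\beta}$. If $f\in C^2$, one constant $C_\varepsilon$ serves all admissible orbits starting in a given bounded set.
\item[\rm(b)] $q$ is arbitrary, $\alpha(L+\mu)<2$ and $\rho=\bar\rho_{\alpha,\beta}$. If $f$ is semialgebraic, one constant $C_\varepsilon$ serves all admissible orbits.
\end{itemize}
\end{thm}

\begin{remark}
Part (a) contains \cite[Theorem~2.2]{FY}. Let $f\in C^2$ satisfy a local PL inequality at a local minimizer $x_*$, and let $\mu_*,L_*$ be the extreme nonzero eigenvalues of $\nabla^2f(x_*)$. By \cite{RB}, condition (A) holds on small balls with $(\mu,\tau,L)$ arbitrarily close to $(\mu_*,0,L_*)$. Hence \eqref{region} reduces to $\alpha L_*<\Gamma(\beta)$, which is the range in \cite{FY}. The rate $\rho_{\alpha,\beta}$ is continuous in $(\mu,L)$.
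\end{remark}

We now optimize the parameters. Let $\gamma\in(0,1)$ and $\rho_\tau\in(0,1)$ be the unique solutions of
\begin{equation}\label{gamma}
2\gamma^2=(1-p)(1+\gamma),\qquad (1-\rho_\tau)(1-\gamma\rho_\tau)=\alpha_\tau\mu,
\end{equation}
where
\begin{equation}\label{tuning}
\alpha_\tau=\frac{2(1+\gamma)}{(1+2\gamma)L+\mu},\qquad\text{and set}\qquad
\beta_\tau=\frac{\gamma\rho_\tau}{1+\gamma-\gamma\rho_\tau}.
\end{equation}
If $\gamma$ is replaced by $1$, the last three formulas give \eqref{opt}.

Define the \emph{worst-case rate} $\mathcal R(\alpha,\beta)$ as the infimum of all $r>0$ with the following property: for every $d$, every semialgebraic $f$ satisfying (A) on $\R^d$ and every orbit, there is $x_\infty\in\mathcal S$ with $\|x^n-x_\infty\|=O(r^n)$.

\begin{thm}\label{T3}
There are absolute constants $p_0,C_1>0$ such that the following hold.
\begin{itemize}
\item[\rm(i)] For all $\mu,\tau,L$, the pair $(\alpha_\tau,\beta_\tau)$ satisfies the hypotheses of Theorem~\ref{T2}{\rm(b)}, and \eqref{main} holds with $\rho=\rho_\tau$. Moreover $\mathcal R(\alpha_\tau,\beta_\tau)=\rho_\tau$.
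\item[\rm(ii)] If $p\le p_0$, then
\[
\min_{\alpha>0,\ 0\le\beta<1}\mathcal R(\alpha,\beta)=\rho_\tau .
\]
\item[\rm(iii)] For $(\alpha_\opt,\beta_\opt)$, estimate \eqref{main} holds with $\rho=\rho_\opt\big(1+\frac p{3-2p}\big)$ whenever this number is less than $1$. If $p\le p_0$, then
\[
\mathcal R(\alpha_\opt,\beta_\opt)\ge\rho_\opt\Big(1+\frac p3-C_1p^2\Big).
\]
\end{itemize}
\end{thm}

\begin{remark}\label{size}
The first equation in \eqref{gamma} is equivalent to $p\,\Gamma(\gamma)=2(1-\gamma)$, so $\frac23p\le1-\gamma\le p$. The second says that $s=1-\rho_\tau$ solves $\gamma s^2+(1-\gamma)s=\alpha_\tau\mu$, and $1<\alpha_\tau L<2$. This gives the expansion in the abstract as $p\to0$. It also gives, with absolute constants,
\[
1-\rho_\tau\approx\min\Big\{\sqrt{\frac\mu L},\ \frac\mu\tau\Big\}\qquad\text{for }0\le\tau\le L .
\]
Thus NAG is fully accelerated up to $\tau\approx\sqrt{\mu L}$, and the gain fades as $\tau$ approaches $L$. By (iii), the tuning \eqref{opt} can diverge once $\tau\ge(1+o(1))\,2\sqrt{3\mu L}$, as $L/\mu\to\infty$.
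\end{remark}

\begin{remark}
Some second-order hypothesis is needed in Theorem~\ref{T2}. The tuning \eqref{opt} is the standard tuning for $\mu$ and $L'=(3L+\mu)/4\le L$. By \cite[Theorem~4.1, Corollary~4.3]{PS}, there is a $\mu$-strongly convex function with $L'$-Lipschitz gradient on which its rate is $1-(\frac23+o(1))(1-\rho_\opt)$. For large $L/\mu$ this is slower than the bound in (iii) with $\tau=0$.
\end{remark}

\section{Proof of main results}\label{S3}

\subsection{Technical lemmas}

The first lemma provides a Lyapunov function for unit stepsize.

\begin{lemma}\label{L1}
Let $a\ge0$, $0\le\beta<1$, $0<b<\Gamma(\beta)$ and $H(a,b)<2(1-\beta)$. There are $\delta>0$ and a form $W(v,v')=w_1\|v\|^2+w_2\ip v{v'}+w_3\|v'\|^2$, depending only on $a,b,\beta$, such that the following holds. If $F$ has curvature in $[-a,b]$, then along every orbit of $F$ with stepsize $1$ and momentum $\beta$, the energy $E_n=F(y^n)+W(v_n,v_{n+1})$ satisfies
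\begin{equation}\label{decay}
E_n-E_{n+1}\ge\delta\big(\|v_n\|^2+\|v_{n+1}\|^2\big).
\end{equation}
Furthermore, for all $v,v'$,
\begin{equation}\label{pos}
W(v,v')+\frac1{2b}\|\beta v-v'\|^2\ge\delta\big(\|v\|^2+\|v'\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
g_n=\nabla F(y^n)=\beta v_n-v_{n+1},\qquad d_n=y^{n+1}-y^n=(1+\beta)v_{n+1}-\beta v_n .
\]
The function
\[
\psi(y)=F(y)-F(y^{n+1})-\ip{g_{n+1}}{y-y^{n+1}}+\tfrac a2\|y-y^{n+1}\|^2
\]
is nonnegative and has curvature at most $a+b$. Evaluating it at $y^n-\nabla\psi(y^n)/(a+b)$ gives $\psi(y^n)\ge\|\nabla\psi(y^n)\|^2/(2(a+b))$. After expansion this reads $F(y^n)-F(y^{n+1})\ge Q$, where
\[
2(a+b)Q=\|g_{n+1}-g_n\|^2-2a\ip{g_n}{d_n}-2b\ip{g_{n+1}}{d_n}-ab\|d_n\|^2 .
\]

Regard $Q$ as a quadratic form in $(v_n,v_{n+1},v_{n+2})$. Its \emph{symbol} is its value at $(1,z,z^2)$, where $z\in\mathbb C\cong\R^2$ and $|z|=1$. With $w=|z-1|^2\in[0,4]$, the symbols of the four terms are
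\begin{align*}
\|g_{n+1}-g_n\|^2&:\ (1-\beta)^2w+\beta w^2, &
-2\ip{g_n}{d_n}&:\ 2(1-\beta)+\beta(2+\beta)w,\\
\|d_n\|^2&:\ 1+\beta(1+\beta)w, &
-2\ip{g_{n+1}}{d_n}&:\ 2(1-\beta)-(1-3\beta+\beta^2)w-\beta w^2 .
\end{align*}
Hence $2(a+b)Q$ has the symbol
\begin{align*}
P(w)={}&2(1-\beta)(a+b)-ab\\
&+\Big[(1-b)\big((1-\beta)^2+a\beta(1+\beta)\big)+\beta(a+b)\Big]w+\beta(1-b)w^2 .
\end{align*}
By hypothesis, $P(0)>0$ and $P(4)=(1+2\beta)^2(\Gamma(\beta)+a)(\Gamma(\beta)-b)>0$. If $b\le1$, all coefficients of $P$ are nonnegative. If $b>1$, then $P$ is concave. In both cases $P\ge4(a+b)\delta$ on $[0,4]$ for some $\delta>0$.

By the Fej\'er--Riesz theorem there are real $k_0,k_1,k_2$ with $P/(2(a+b))-2\delta=|k_0+k_1z+k_2z^2|^2$ on the unit circle. The form
\[
Q-\delta\big(\|v_n\|^2+\|v_{n+1}\|^2\big)-\Big\|\sum_jk_jv_{n+j}\Big\|^2=\sum_{i,j=0}^2Z_{ij}\ip{v_{n+i}}{v_{n+j}},\qquad Z=Z^\top,
\]
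therefore has symbol zero. This means $Z_{02}=0$, $Z_{01}+Z_{12}=0$ and $\operatorname{tr}Z=0$. So the form equals $W(v_{n+1},v_{n+2})-W(v_n,v_{n+1})$, where
\[
W(v,v')=-Z_{00}\|v\|^2-2Z_{01}\ip v{v'}+Z_{22}\|v'\|^2 .
\]
This proves \eqref{decay}.

Finally take $F(y)=\frac b2\|y\|^2$. Any pair $(v_1,v_2)=(v,v')$ occurs for some orbit, and $E_1$ is then the left side of \eqref{pos}. By \eqref{Schur} the orbit tends to zero, so $E_n\to0$. Summing \eqref{decay} gives \eqref{pos}.
\end{proof}

Next we remove a trial rate $r$ from the iteration. For $r>\beta/(1+\beta)$, define
\begin{equation}\label{tilde}
\begin{gathered}
\sigma=\frac{(1+\beta)r-\beta}{r^2},\qquad \tb=\frac\beta{\sigma r^2},\qquad \ell=\sigma-1,\\
m=\sigma\alpha\mu-\ell,\qquad \tilde a=\sigma\alpha\tau+\ell,\qquad \tilde b=\sigma\alpha L-\ell .
\end{gathered}
\end{equation}

\begin{lemma}\label{L2}
Let $q$ be $C^1$ and homogeneous, and set $\tilde q=\sigma\alpha q-\frac\ell2\|\cdot\|^2$.
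\begin{itemize}
\item[\rm(i)] The function $q$ has curvature in $[-\tau,L]$ if and only if $\tilde q$ has curvature in $[-\tilde a,\tilde b]$.
\item[\rm(ii)] A sequence $x^n$ is an orbit of $q$ with parameters $(\alpha,\beta)$ if and only if $\tilde x^n=r^{-n}x^n$ is an orbit of $\tilde q$ with parameters $(1,\tb)$.
\item[\rm(iii)] If $\rho_{\alpha,\beta}<r<1$, then $\ell,m,\tilde a>0$, $\ 0<\tilde b<\Gamma(\tb)$, and $\tb(1-m)<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is immediate. We have
\begin{equation}\label{conj}
(1+\tb)\sigma r=1+\beta,\qquad \tb\sigma r^2=\beta .
\end{equation}
Hence $\tilde y^n=(1+\tb)\tilde x^n-\tb\tilde x^{n-1}=\sigma^{-1}r^{-n-1}y^n$. The map $I-\nabla\tilde q=\sigma(I-\alpha\nabla q)$ commutes with positive scalars, and (ii) follows.

For (iii), direct substitution gives
\[
\ell=\frac{(1-r)(r-\beta)}{r^2},\qquad \chi_\mu(r)=r^2m,\qquad \chi_L(-r)=r^2(1+2\tb)\big(\Gamma(\tb)-\tilde b\big).
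\]
All three are positive, because $\beta$ and the roots of the monic polynomials $\chi_\mu,\chi_L$ have modulus less than $r$. Then $\tilde a>0$ and $\tilde b=\sigma\alpha(L-\mu)+m>0$. The product of the roots of $\chi_\mu$ is $\beta(1-\alpha\mu)=r^2\tb(1-m)$, and it is less than $r^2$.
\end{proof}

The next lemma takes the place of the spectral analysis of the Hessian.

\begin{lemma}\label{L3}
Let $\alpha(L+\mu)<2$ and $\bar\rho_{\alpha,\beta}<r<1$. There is $C_r$, depending only on $r,\alpha,\beta,\mu,\tau,L$, with the following property. Let $q$ be homogeneous and satisfy {\rm(A)} on $\R^d$ with $x_*=0$. For an orbit of $q$, put $e_n=\|x^n\|+\|x^{n-1}\|$. If $\limsup e_n^{1/n}<1$, then $e_n\le C_rr^ne_1$ for all $n\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: Lemma~\ref{L1} applies to $\tilde q$.} By Lemma~\ref{L2}(iii), $\ell>0$ and $m>0$, that is, $1<\sigma<1/(1-\alpha\mu)$. Therefore
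\[
\tilde b=1+\sigma(\alpha L-1)\le\max\Big\{\alpha L,\frac{\alpha(L-\mu)}{1-\alpha\mu}\Big\},\qquad
\frac{\tilde a}{\tilde a+\tilde b}=\frac{\sigma\alpha(\tau+\mu)-m}{\sigma\alpha(L+\tau)}\le p .
\]
So $H(\tilde a,\tilde b)\le h$. The inequality $r>\frac\beta{1+\beta}\frac{4-h}{2-h}$ gives $\tb<1-h/2$. Hence $H(\tilde a,\tilde b)<2(1-\tb)$. We also know that $0<\tilde b<\Gamma(\tb)$. Thus \eqref{decay} holds for
\[
E_n=\tilde q(\tilde y^n)+W(\tilde v_n,\tilde v_{n+1}),\qquad \tilde v_n=\tilde x^n-\tilde x^{n-1}.
\]
Note that $\tilde q$ and $E_n$ may be negative.

\emph{Step 2: the dissipation controls the whole state.} Fix $u$ and let $G=\sigma\alpha\nabla q(u)$. Euler's identity $2q(u)=\ip{\nabla q(u)}u$ turns the PL inequality into $\|G\|^2\ge(\ell+m)\ip Gu$. Equivalently,
\[
\Big\|G-\frac{\ell+m}2u\Big\|\ge\frac{\ell+m}2\|u\| .
\]
By the triangle inequality,
\[
\|\nabla\tilde q(u)\|=\|G-\ell u\|\ge\min\{\ell,m\}\,\|u\| .
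\]
Since $\nabla\tilde q(\tilde y^n)=\tb\tilde v_n-\tilde v_{n+1}$, it follows that $\|\tilde y^n\|\le C(\|\tilde v_n\|+\|\tilde v_{n+1}\|)$. The same bound then holds for $\tilde e_n=\|\tilde x^n\|+\|\tilde x^{n-1}\|\approx r^{-n}e_n$. Also $|E_n|\le C\tilde e_n^{\,2}$, because $\nabla\tilde q$ is Lipschitz and vanishes at $0$. So there are $c>0$ and $c'\in(0,1)$, independent of $q$, with
\begin{equation}\label{cone}
E_n-E_{n+1}\ge c\,\tilde e_n^{\,2}\ge c'|E_n| .
\end{equation}

\emph{Step 3: a dichotomy.} Let $r_\infty=\limsup e_n^{1/n}$. Suppose $E_n<0$ for some $n$. Then \eqref{cone} gives $|E_{n+k}|\ge(1+c')^k|E_n|$ for all $k$, and hence $r_\infty>r$. Otherwise $0\le E_n\le(1-c')^{n-1}E_1$ for all $n$, and \eqref{cone} gives
\begin{equation}\label{stable}
\tilde e_n^{\,2}\le C(1-c')^n\,\tilde e_1^{\,2},
\end{equation}
and hence $r_\infty<r$.

In both cases $r_\infty\ne r$. This holds for every $r\in(\bar\rho_{\alpha,\beta},1)$, and $r_\infty<1$. Therefore $r_\infty\le\bar\rho_{\alpha,\beta}$. So the first case never occurs, and \eqref{stable} proves the lemma.
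\end{proof}

The last lemma produces slow orbits. It allows $r\ge1$ and $\tb\ge1$.

\begin{lemma}\label{L4}
There is an absolute constant $C_0$ with the following property. Suppose that the quantities \eqref{tilde} satisfy
\begin{equation}\label{violate}
\tilde a,\tilde b>0,\qquad |1-\tb|\le\frac1{10},\qquad 0<m\le\frac1{C_0},\qquad H(\tilde a,\tilde b)\ge2|1-\tb|+C_0m .
\end{equation}
Then some semialgebraic function satisfies {\rm(A)} on $\R^2$, has the unique minimizer $0$, and has an orbit with $\|x^n\|=Cr^n$. In particular $\mathcal R(\alpha,\beta)\ge r$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. We take $C_0$ large, so that $m$ is small. Choose an integer $N$ such that $\omega=2\pi/N$ satisfies $2m\le\omega^2\le8m$. Put $z=e^{i\omega}$ and
\[
\zeta=1-\frac{z^2}{(1+\tb)z-\tb}=-i(1-\tb)\omega+\Big(\frac{1-\tb}2+\tb^2\Big)\omega^2+O(\omega^3).
\]
The remainder is uniform in $\tb$. For $C_0$ large we obtain
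\[
0.8\,\omega^2\le\operatorname{Re}\zeta\le1.2\,\omega^2,\qquad k:=-\frac{\operatorname{Im}\zeta}\omega=1-\tb+O(m).
\]
Let $b'=\tilde b-3\omega^2$. Since $\tilde b>H(\tilde a,\tilde b)\ge C_0m$, we have $b'>0$. The function $H$ is $1$-Lipschitz in each positive argument, so \eqref{violate} yields, for $C_0$ large,
\[
|k|<A:=\min\Big\{\frac12H(\tilde a,b'),\ \frac18\Big\}.
\]

Consider the $1$-periodic piecewise linear function that rises from $-A$ to $A$ over a length $\tilde a/(\tilde a+b')$ and falls back to $-A$ over the rest of the period. It has mean zero and slopes in $[-\tilde a,b']$. Its Fej\'er means keep these two properties, are bounded by $A$, and converge to it uniformly. One of them therefore takes the value $-k$. Translating and integrating it, we get a $1$-periodic trigonometric polynomial $\phi$ with
\[
\phi(0)=0,\qquad \phi'(0)=-k,\qquad |\phi'|\le A,\qquad |\phi|\le\tfrac1{16},\qquad -\tilde a\le\phi''\le b' .
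\]
In polar coordinates, define
\[
F(\varrho e^{i\vartheta})=\tfrac12\varrho^2\Theta(\vartheta),\qquad \Theta(\vartheta)=\operatorname{Re}\zeta+2\omega^2\phi(\vartheta/\omega).
\]
Since $\Theta$ is a trigonometric polynomial in $N\vartheta$, the function $F$ is semialgebraic. It is $C^1$ and homogeneous, and $m\le\frac12\omega^2\le\Theta\le2\omega^2$.

Away from the origin, $\nabla F(y)=(\Theta+\frac i2\Theta')y$, and the Hessian in the polar frame is
\begin{equation}\label{polar}
\begin{pmatrix}\Theta&\Theta'/2\\ \Theta'/2&\Theta+\Theta''/2\end{pmatrix}
=\begin{pmatrix}\Theta&\omega\phi'\\ \omega\phi'&\Theta+\phi''\end{pmatrix}.
\end{equation}
We have $2|\omega\phi'u_1u_2|\le Au_1^2+A\omega^2u_2^2$. So the matrix \eqref{polar} lies between
\[
\operatorname{diag}(\Theta-A,\ \Theta+\phi''-A\omega^2)\qquad\text{and}\qquad\operatorname{diag}(\Theta+A,\ \Theta+\phi''+A\omega^2).
\]
Since $A\le\min\{\tilde a,b',\frac18\}$, all these diagonal entries lie in $[-\tilde a,b'+3\omega^2]$. Thus $F$ has curvature in $[-\tilde a,\tilde b]$.

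By construction $\nabla F(z^n)=\zeta z^n$. The definition of $\zeta$ then shows that $\tilde x^{n}=(1-\zeta)z^{n-1}$, $\tilde y^n=z^n$ is an orbit of $F$ with parameters $(1,\tb)$. Let
\[
q=\frac1{\sigma\alpha}\Big(F+\frac\ell2\|\cdot\|^2\Big).
\]
By Lemma~\ref{L2}, $q$ has curvature in $[-\tau,L]$ and an orbit with $\|x^n\|=|1-\zeta|r^n$. Finally $q(u)\ge\frac\mu2\|u\|^2$, because $m+\ell=\sigma\alpha\mu$. Euler's identity gives $\|\nabla q(u)\|^2\ge4q(u)^2/\|u\|^2\ge2\mu q(u)$ for $u\neq0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Apply Lemma~\ref{L1} to $F=\alpha(f-f_*)$, with $a=\alpha\tau$ and $b=\alpha L$. Assume first that $R=\infty$. The inequality $F(y^n-g_n/b)\ge0$ and the PL inequality give
\begin{equation}\label{two}
\frac1{2b}\|g_n\|^2\le F(y^n)\le\frac1{2\alpha\mu}\|g_n\|^2,\qquad g_n=\beta v_n-v_{n+1}.
\end{equation}
With \eqref{pos}, this shows $E_n\approx\|v_n\|^2+\|v_{n+1}\|^2$. By \eqref{decay}, $E_{n+1}\le\theta^2E_n$ for some $\theta\in(0,1)$. Hence
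\begin{equation}\label{vel}
\|v_{n+k}\|+\|v_{n+k+1}\|\le C\theta^k\big(\|v_n\|+\|v_{n+1}\|\big).
\end{equation}

Now let $R<\infty$. The step from $E_n$ to $E_{n+1}$ uses $f$ only at $y^n$, $y^{n+1}$ and the auxiliary points in \eqref{two} and in the proof of Lemma~\ref{L1}. Since $\nabla f(x_*)=0$ and $\nabla f$ is Lipschitz, there is $K\ge4$ such that all these points lie in $\B_R(x_*)$ whenever $x^{n-1},x^n\in\B_{R/K}(x_*)$. Take $c_0\le1/K$ and suppose $x^0,\dots,x^n\in\B_{R/K}(x_*)$. Then \eqref{vel} is valid up to $v_{n+1}$, and summing gives $\|x^{n+1}-x_*\|\le Cc_0R$. For small $c_0$ this is less than $R/K$. By induction, \eqref{vel} holds along the whole orbit.

In both cases $x^n$ converges to a point $x_\infty\in\B_{R/2}(x_*)$. Since $g_n\to0$, this point is critical, and the PL inequality gives $x_\infty\in\mathcal S$. Summing \eqref{vel} gives $e_n\le C(\|v_n\|+\|v_{n+1}\|)$. The reverse inequality follows from $\|\nabla f(y^n)\|\le C\|y^n-x_\infty\|$. So \eqref{vel} implies \eqref{coarse}.
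\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
Let $r=\rho+\varepsilon$. By Theorem~\ref{T1} we may assume $r<1$. In case (b), let $\mathcal Q$ be the set of homogeneous functions that satisfy (A) on $\R^d$ with $x_*=0$. In case (a), let $\mathcal Q$ be the set of quadratic forms among them.

\emph{Step 1: the model problems.} There is $N$ such that every orbit of every $q\in\mathcal Q$ that converges linearly to $0$ satisfies
\begin{equation}\label{block}
e_{1+N}\le\tfrac12r^Ne_1 .
\end{equation}
In case (b) this follows from Lemma~\ref{L3}, applied with a rate in $(\rho,r)$.

In case (a), diagonalize $q$. Condition (A) places its eigenvalues in $\{0\}\cup[\mu,L]$. For an eigenvalue in $[\mu,L]$, the $2\times2$ companion matrix has spectral radius at most $\rho$. By Schur triangularization, its $n$th power has norm at most $Cn\rho^{n-1}$. For a coordinate $\xi^n$ in the kernel, $\xi^n-\beta\xi^{n-1}$ is constant and tends to zero, so $\xi^n=\beta^n\xi^0$. These two bounds give \eqref{block}.

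\emph{Step 2: slow indices.} For an admissible orbit of $f$, call $n$ \emph{slow} if $e_{n+N}>r^Ne_n$. By \eqref{coarse}, $e_n>0$ at a slow index. Suppose an orbit has at most $J$ slow indices. Split it into blocks of length $N$, and use \eqref{coarse} on the slow blocks and on the last incomplete block. This gives
\[
e_n\le(Cr^{-N})^{J+1}r^{n-1}e_1 .
\]
So it suffices to bound the number of slow indices.

Take any sequence of admissible orbits, possibly all equal, with limits $x_\infty^j$ and slow indices $n_j$. Let $t_j$ be the value of $e_{n_j}$ for the $j$th orbit, and put
\[
f_j(u)=\frac{f(x_\infty^j+t_ju)-f_*}{t_j^2}.
\]
Assume that the balls $\B_{R/(2t_j)}(0)$ exhaust $\R^d$. On these balls $f_j$ satisfies (A), with $f_j(0)=0$ and $\nabla f_j(0)=0$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1_{\rm loc}$ to a function $q_\infty$ satisfying (A) on $\R^d$.

Rescale the $j$th orbit to $\big((x^{n_j+k-1}-x_\infty^j)/t_j\big)_{k\ge0}$, which is an orbit of $f_j$. Along a further subsequence, these converge to an orbit of $q_\infty$ with
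\[
e_1=1,\qquad e_{1+N}\ge r^N,\qquad e_{1+k}\le C\theta^k .
\]
In view of \eqref{block}, $q_\infty\notin\mathcal Q$. We now show that an unbounded number of slow indices would allow a choice with $q_\infty\in\mathcal Q$, which is a contradiction.

\emph{Step 3: a single orbit.} If the given orbit has infinitely many slow indices, take $n_j\to\infty$. Then $t_j\to0$, and $q_\infty$ is the tangent function at $x_\infty$. It belongs to $\mathcal Q$. This proves \eqref{main} in both cases.

\emph{Step 4: uniformity for $f\in C^2$.} Suppose that orbits starting in a bounded set have arbitrarily many slow indices. Take $n_j\to\infty$. The errors $e_1$ are bounded, so $t_j\to0$. The limits $x_\infty^j$ lie in a compact subset of $\B_R(x_*)$, and we may assume $x_\infty^j\to\bar x$. Then $q_\infty(u)=\frac12\ip{\nabla^2f(\bar x)u}u$, which belongs to $\mathcal Q$.

\emph{Step 5: uniformity for semialgebraic $f$.} For $x\in\mathcal S\cap\B_{R/2}(x_*)$, $\|u\|\le1$ and $0<t<R/2$, put
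\[
\Phi(x,u,t)=\frac{f(x+tu)-f_*}{t^2}\in\Big[0,\frac L2\Big].
\]
This function is semialgebraic, continuous in $t$, and $\max\{\tau,L\}$-Lipschitz in $u$. By the uniform monotonicity theorem, its total variation in $t$ is at most a number $V$ independent of $(x,u)$.

Suppose that admissible orbits have arbitrarily many slow indices. Fix $j\ge2$ and a finite $(1/j)$-net $\mathcal N$ of the closed unit ball. By \eqref{coarse}, the intervals $I_n=[e_n/j,\,je_n]$ are disjoint for indices that differ by more than a number depending only on $j$. If $R<\infty$, then $e_1\le2R$, so $I_n\subset(0,R/2)$ once $n$ exceeds a number depending only on $j$. Hence some orbit has more than $jV|\mathcal N|$ slow indices whose intervals are disjoint and contained in $(0,R/2)$. Let $x_\infty^j$ be its limit.

On one of these intervals, $I_{n_j}$, the variation of $\Phi(x_\infty^j,u,\cdot)$ is at most $1/j$ for every $u\in\mathcal N$. By the Lipschitz bound in $u$,
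\[
\big|t^{-2}f_j(tu)-f_j(u)\big|\le\frac Cj\qquad\text{for }\|u\|\le1,\ \ \frac1j\le t\le j .
\]
Also $R/(2t_j)>j$. Letting $j\to\infty$, we find that $q_\infty$ is homogeneous, so $q_\infty\in\mathcal Q$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
We begin with two observations. First, the functions $\frac\lambda2x_1^2$ on $\R^2$, with $\lambda\in[\mu,L]$, show that
\begin{equation}\label{quadlow}
\mathcal R(\alpha,\beta)\ge\rho_{\alpha,\beta}.
\end{equation}
The rate $\beta$ is attained in the coordinate $x_2$. Second, if $\alpha(L+\mu)<2$ and $\bar\rho_{\alpha,\beta}<1$, then \eqref{region} holds. Indeed, $\chi_L(-1)>0$ gives $\alpha L<\Gamma(\beta)$. The second entry in \eqref{sharp} is less than $1$ exactly when $h<2(1-\beta)$, and $h\ge p\alpha L\ge\alpha H(\tau,L)$.

\emph{Proof of {\rm(i)}.} Write $\alpha,\beta,\rho$ for $\alpha_\tau,\beta_\tau,\rho_\tau$. From \eqref{tuning},
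\begin{equation}\label{corner}
\alpha(L+\mu)<2,\qquad \alpha L>1,\qquad \frac{\alpha(L-\mu)}{1-\alpha\mu}=\Gamma(\gamma),\qquad \frac\beta{1+\beta}=\frac{\gamma\rho}{1+\gamma}.
\end{equation}
By \eqref{gamma}, $1-\alpha\mu=\rho(1+\gamma-\gamma\rho)$. Therefore
\[
\chi_\lambda(\rho z)=\rho^2\Big[z^2-t\big((1+\gamma)z-\gamma\big)\Big],\qquad t=\frac{1-\alpha\lambda}{1-\alpha\mu}.
\]
As $\lambda$ runs over $[\mu,L]$, the number $t$ runs over $[-1/(1+2\gamma),1]$. By \eqref{Schur} the roots of the bracket lie in the closed unit disc, and $z=1$ is a root for $t=1$. Since $\beta<\rho$, we get $\rho_{\alpha,\beta}=\rho$.

Since $\alpha L>1$, the maximum defining $h$ is attained by its second entry. So $h=p\,\Gamma(\gamma)=2(1-\gamma)$, and
\[
\frac\beta{1+\beta}\cdot\frac{4-h}{2-h}=\frac{\gamma\rho}{1+\gamma}\cdot\frac{1+\gamma}\gamma=\rho .
\]
Thus $\bar\rho_{\alpha,\beta}=\rho<1$. Theorem~\ref{T2}(b) and \eqref{quadlow} give (i).

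\emph{Proof of {\rm(ii)}.} Let $r=\rho_\tau$ and $s=1-r$. By Remark~\ref{size}, $r$ and $\gamma$ tend to $1$ uniformly as $p\to0$. Suppose that $\mathcal R(\alpha,\beta)<r$ for some $(\alpha,\beta)$. Then $\rho_{\alpha,\beta}<r$ by \eqref{quadlow}, so Lemma~\ref{L2}(iii) applies. We verify \eqref{violate}, which gives a contradiction.

By \eqref{conj}, $\sigma r(1+s\tb)=1$. Hence $\ell=\Lambda(\tb)$, where
\[
\Lambda(t)=\frac1{r(1+st)}-1=\frac{s(1-rt)}{r(1+st)} .
\]
Since $\ell>0$, we have $\tb<1/r$. By \eqref{gamma} and \eqref{corner},
\[
\Lambda(\gamma)=\frac{\alpha_\tau\mu}{1-\alpha_\tau\mu}=\Gamma(\gamma)\frac\mu{L-\mu}.
\]
Put $b_0=\sigma\alpha(L-\mu)=\tilde b-m$. The identity $m+\ell=\sigma\alpha\mu$ becomes
\begin{equation}\label{star}
m+\Lambda(\tb)=b_0\frac{\Lambda(\gamma)}{\Gamma(\gamma)},\qquad\text{where }m>0\text{ and }b_0<\Gamma(\tb).
\end{equation}
In particular $\Lambda(\tb)/\Gamma(\tb)<\Lambda(\gamma)/\Gamma(\gamma)$. For $0<t<1/r$,
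\[
\frac{d}{dt}\log\frac{\Lambda(t)}{\Gamma(t)}=\frac1{(1+t)(1+2t)}-\frac1{(1-rt)(1+st)}<0 .
\]
Therefore $\gamma<\tb<1/r$.

Since $\Gamma$ is decreasing, $b_0<\Gamma(\gamma)$. So \eqref{star} gives
\begin{equation}\label{msmall}
m<\Lambda(\gamma)-\Lambda(\tb)=\frac{s(\tb-\gamma)}{r(1+s\gamma)(1+s\tb)}\le\frac sr(\tb-\gamma).
\end{equation}
Using \eqref{star} again, together with $p\,\Gamma(\gamma)=2(1-\gamma)$, we find
\[
pb_0\ge2(1-\gamma)\frac{\Lambda(\tb)}{\Lambda(\gamma)}
=2(1-\gamma)\Big(1-\frac{\tb-\gamma}{(1-r\gamma)(1+s\tb)}\Big)
\ge2(1-\gamma)\Big(1-\frac{\tb-\gamma}{1-r\gamma}\Big).
\]
Subtract $2(1-\tb)$ and apply \eqref{msmall}. This yields
\begin{equation}\label{gain}
pb_0-2(1-\tb)\ge2(\tb-\gamma)\frac{s\gamma}{1-r\gamma}\ge\frac{2r\gamma}{1-r\gamma}\,m .
\end{equation}

Next, $\tilde a+\tilde b=b_0/(1-p)$, $\ \tilde a=pb_0/(1-p)-m>0$ and $\tilde b>b_0$. Hence
\[
H(\tilde a,\tilde b)\ge(1-p)\tilde a\ge pb_0-m .
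\]
For small $p$ we have $\tb<2$. The inequality $\tb(1-m)<1$ then gives $\tb-1<2m$, and so $|1-\tb|\le1-\tb+4m$. Combining these bounds with \eqref{gain},
\[
H(\tilde a,\tilde b)-2|1-\tb|\ge\Big(\frac{2r\gamma}{1-r\gamma}-9\Big)m .
\]
If $p_0$ is small enough, the right side is at least $C_0m$. The conditions $|1-\tb|\le\frac1{10}$ and $m\le1/C_0$ then also hold, by $\gamma<\tb<1/r$ and \eqref{msmall}. Lemma~\ref{L4} gives $\mathcal R(\alpha,\beta)\ge r$, a contradiction. Together with (i), this proves (ii).

\emph{Proof of {\rm(iii)}.} Let $(\alpha,\beta)=(\alpha_\opt,\beta_\opt)$. The computation in (i) with $\gamma=1$ gives
\[
\alpha(L+\mu)<2,\qquad \rho_{\alpha,\beta}=\rho_\opt,\qquad \frac\beta{1+\beta}=\frac{\rho_\opt}2,\qquad h=\frac43p .
\]
Hence $\bar\rho_{\alpha,\beta}=\rho_\opt\frac{3-p}{3-2p}$, and Theorem~\ref{T2}(b) gives the upper bound.

For the lower bound, take $r=\rho_\opt(1+t)$ with $t=p/3-C_1p^2$ and $C_1=C_0+3$. For small $p$ we have $t>0$. Substitution in \eqref{tilde} gives
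\[
\tb=\frac1{1+2t},\qquad m=\frac{t^2}{(1+t)^2},\qquad \tilde a=\hat a-m(1+\hat a),\qquad \tilde b=\frac43-\frac m3,\qquad \hat a=\frac{4p}{3(1-p)}.
\]
Here $m\le p^2$ and $H(\hat a,\frac43)=\frac43p$. For small $p$, therefore, $\tilde a>0$ and
\[
H(\tilde a,\tilde b)-2|1-\tb|\ge\frac43p-3m-4t=4C_1p^2-3m\ge C_0m .
\]
The other conditions in \eqref{violate} hold for small $p$, and Lemma~\ref{L4} finishes the proof.
\end{proof}

\section{Test functions and their theoretical properties}\label{S4}

We verify the hypotheses analytically for two families that are not $C^2$. No numerical experiments are reported.

\subsection{Systems of polynomial inequalities}

Let $c_1,\dots,c_k$ be polynomials, let $c_i^+=\max\{c_i,0\}$, and set
\[
f(x)=\frac12\sum_{i=1}^kc_i^+(x)^2 .
\]
Let $x_*$ satisfy all the inequalities $c_i\le0$, with a nonempty active set $I$. Assume the Mangasarian--Fromovitz condition, in the form
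\[
\mu_*=\min\Big\{\Big\|\sum_{i\in I}\xi_i\nabla c_i(x_*)\Big\|^2:\ \xi\ge0,\ \|\xi\|=1\Big\}>0 .
\]
Let $L_*$ be the largest eigenvalue of $\sum_{i\in I}\nabla c_i(x_*)\nabla c_i(x_*)^\top$. We have $\nabla f=\sum_ic_i^+\nabla c_i$ and, almost everywhere,
\[
\nabla^2f=\sum_{i:\,c_i>0}\big(\nabla c_i\nabla c_i^\top+c_i\nabla^2c_i\big).
\]
By continuity, (A) holds on a small ball around $x_*$ for any $\mu<\mu_*$, $L>L_*$ and $\tau>0$. The minimizers form the feasible set, which may be nonconvex and have corners. Theorem~\ref{T3}(i) gives, uniformly near $x_*$, a rate
\[
1-\frac2{\sqrt3}\sqrt{\frac{\mu_*}{L_*}}+O\Big(\frac{\mu_*}{L_*}\Big).
\]

\subsection{A nonconvex function with a singular set of minimizers}

For $L\ge2$, let
\[
f(x)=\frac{x_1^2x_2^2}{x_1^2+x_2^2}+\frac L2x_3^2,
\]
where the first term is zero when $x_1=x_2=0$. In polar coordinates that term is $\frac12\varrho^2\Theta(\vartheta)$, with $\Theta=\frac12\sin^22\vartheta$. By the left side of \eqref{polar}, its Hessian has the eigenvalues
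\[
\tfrac14+\tfrac34\cos4\vartheta\pm\tfrac12\sqrt{1+3\cos^24\vartheta}\ \in\ \big[-\tfrac32,2\big].
\]
Its squared gradient norm is $\varrho^2\Theta\,(\Theta+2\cos^22\vartheta)\ge\frac12\varrho^2\Theta$. So (A) holds on $\R^3$ with $\mu=\frac12$ and $\tau=\frac32$.

The minimizers form two crossing lines. At the origin the tangent function is $f$ itself, which is neither quadratic nor convex. Theorems~\ref{T2} and~\ref{T3} give \eqref{main} with $\rho=1-\sqrt{2/(3L)}+O(1/L)$ and one constant $C_\varepsilon$ for all $x^0,x^1\in\R^3$.

\section{Conclusion}\label{S5}

The accelerated rate of NAG under the PL inequality needs neither a Hessian nor a manifold of minimizers. A tangent function at the limit point and a bound on the negative curvature suffice. On semialgebraic functions the estimate is uniform in the initial points, and for $p\le p_0$ the optimal worst-case rate is exactly $\rho_\tau$.

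The constants $p_0$ and $C_\varepsilon$ are not explicit, and $C_\varepsilon$ may depend on the function and the dimension. Optimality is proved among constant parameters only. We do not know whether $\rho_\tau$ remains exactly optimal for $p>p_0$.

\begin{thebibliography}{99}

\bibitem{ADLR} Aujol, J.-F., Dossal, C., Labarri\`ere, H., Rondepierre, A.: Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930 (2024)

\bibitem{ADR} Aujol, J.-F., Dossal, C., Rondepierre, A.: Optimal convergence rates for Nesterov acceleration. SIAM J. Optim. \textbf{29}(4), 3131--3153 (2019)

\bibitem{BDL} Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. \textbf{117}, 5--19 (2009)

\bibitem{vdD} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

\bibitem{FY} Feng, Z., Yuan, H.: Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz inequality. arXiv:2603.21516 (2026)

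\bibitem{Gan} Gannot, O.: A frequency-domain analysis of inexact gradient methods. Math. Program. \textbf{194}, 975--1016 (2022)

\bibitem{GTD} Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)

\bibitem{GW} Gupta, K., Wojtowytsch, S.: Nesterov acceleration in benignly non-convex landscapes. In: International Conference on Learning Representations (2025)

\bibitem{Her} Hermant, J.: Acceleration for Polyak--\L ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022 (2026)

\bibitem{HADR} Hermant, J., Aujol, J.-F., Dossal, C., Rondepierre, A.: Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. arXiv:2405.19809 (2024)

\bibitem{KW} Kassing, S., Weissmann, S.: Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--\L ojasiewicz inequality. arXiv:2410.16849 (2024)

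\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. \textbf{26}(1), 57--95 (2016)

\bibitem{NNG} Necoara, I., Nesterov, Y., Glineur, F.: Linear convergence of first order methods for non-strongly convex optimization. Math. Program. \textbf{175}, 69--107 (2019)

\bibitem{Nes} Nesterov, Y.: Lectures on Convex Optimization, 2nd ed. Springer, Cham (2018)

\bibitem{PS} Pokutta, S., Stellato, B.: The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125 (2026)

\bibitem{Pol} Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. \textbf{3}(4), 864--878 (1963)

\bibitem{RB} Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Math. Program. \textbf{213}, 151--199 (2025)

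\bibitem{RGP} Rotaru, T., Glineur, F., Patrinos, P.: Tight convergence rates of the gradient method on smooth hypoconvex functions. arXiv:2203.00775 (2022)

\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. \textbf{161}, 307--345 (2017)

\bibitem{WCP} Wen, B., Chen, X., Pong, T.K.: Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J. Optim. \textbf{27}(1), 124--145 (2017)

\bibitem{YFL} Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak--\L ojasiewicz functions. In: Conference on Learning Theory, pp.~2948--2968. PMLR (2023)

\end{thebibliography}
\end{document}
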